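\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{teor}{Theorem}[section]
\newtheorem{corr}{Corollary}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{lemm}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\renewcommand{\thesectiondis}{\Roman{section}.}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ofd}{ofd}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\tp}{^{\top}}
\newcommand{\hS}{\hat\Sigma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Qm}{\mathbf{Q}_m}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Uniqueness of Robustly Identified\\ ``Sparse Plus Low-rank'' Graphical Models:\\ A Sharp Threshold and a Remedy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ciccone, Ferrante and Zorzi identify a latent-variable graphical model by minimizing a trace plus an $\ell_1$ penalty, balanced by a parameter $\gamma$, over a Kullback-Leibler ball. They prove that the dual problem has a unique solution when the sample covariance is invertible. We extend this theorem to every sample size, show that the solution is locally Lipschitz in the data, and address the uniqueness of the model itself. With $m\ge18$ variables and $m$ divisible by $3$, the model is unique for all data if and only if $\gamma>2$, or $\gamma<6/(2m-3)$ and $\gamma$ avoids an explicit finite set. For every $\gamma\in[6/(2m-3),2]$, uniqueness fails on an open set of sample covariances. For all other $m\ge16$ we locate the threshold to within $4/3$ in the variable $4/\gamma$. Finally, in every dimension, an arbitrarily small perturbation of the $\ell_1$ weights, chosen independently of the data, makes the model unique and locally Lipschitz for all data.
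\end{abstract}

\section{Introduction}

A Gaussian vector with $m$ manifest components and a few latent ones has a manifest concentration matrix of the form $X=S-L$ with $L\succeq0$. The off-diagonal support of $S$ is the conditional independence graph of the manifest variables given the latent ones, and the rank of $L$ counts the latent variables \cite{CPW,ZS}. To account for sampling error, Ciccone, Ferrante and Zorzi \cite{CFZ} minimize
\begin{equation}\label{cost0}
\tr(L)+\gamma\sum_{i<j}|S_{ij}|
\end{equation}
over the models lying in a Kullback-Leibler ball around the sample covariance $\hS$. Their main theorem states that, for $\hS\succ0$, the dual of this problem has exactly one solution.

The dual solution determines $X$, but the graph and the number of latent variables are read from $S$ and $L$. A small example shows the difference. Take $m=2$, $\gamma=2$ and $X_{12}=-1$. All the choices $L=t\one\one\tp$, $0\le t\le1$, have the same cost, which is minimal. The choice $t=0$ gives one edge and no latent variable, while $t=1$ gives one latent variable and no edge. One might expect such ties to occur only for exceptional $\gamma$ or exceptional data. We show that this is not so, and we show how to remove them.

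Uniqueness of sparse plus low-rank estimates is usually obtained from incoherence or irrepresentability assumptions on the model generating the data, see \cite{CSPW,CPW} and, for a recent variant, \cite{PS}. For robust factor analysis, \cite{CFZfactor} tests primal uniqueness by means of the dual solution, and a dynamic version of \cite{CFZ} is developed in \cite{CFZdyn}. Uniqueness for \emph{all} data is known for minimum trace factor analysis \cite{DS}, which corresponds to $\gamma>2$ below, and it has been characterized for least squares with polyhedral penalties \cite{Tib,ST}. To our knowledge, it was not known for which $\gamma$ it holds for \eqref{cost0}.

Our results make no assumption on the origin of the data.
\begin{itemize}
\item The theorem of \cite{CFZ} holds for singular $\hS$ too, and the dual solution is locally Lipschitz in the data (Theorem~\ref{th:dual}).
\item If $\gamma$ is replaced by weights $\gamma_{ij}$ lying outside a fixed algebraic hypersurface, then the entire primal-dual solution is unique and locally Lipschitz for all data (Theorem~\ref{th:generic}).
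\item For equal weights, put $\theta=1+2/\gamma$. The same conclusion holds if $\theta<2$, and if $\theta>2m/3$ apart from an explicit finite set where it is false. If $m\ge16$ and $2\le\theta\le\lfloor2m/3\rfloor$, then the model is not unique on an open set of data (Theorem~\ref{th:main}). On an open set, the number of latent variables of an optimal model can be both $2$ or less and $\lfloor m/2\rfloor-1$ (Corollary~\ref{cor:rank}).
\end{itemize}

We rely on several existing ideas. Our uniqueness criterion is a form of nondegeneracy in semidefinite programming \cite{AHO}, whose link with Lipschitz stability is well known \cite{Sun}. The work lies in deciding when it holds at every dual feasible point. The obstruction resembles a stress in a packing, and the use of generic weights is inspired by the absence of stresses in disk packings with generic radii \cite{CGT}. The constant $2m/3$ comes from a bound of Bukh and Cox on nearly orthogonal vectors \cite{BC}.

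Section~\ref{sec:pb} formulates the problem and Section~\ref{sec:delta} specifies the admissible tolerances. Section~\ref{sec:dual} derives the dual. Section~\ref{sec:eu} proves existence, dual uniqueness and a criterion for uniqueness of the model. Section~\ref{sec:weights} contains the two main theorems.

{\em Notation:} $\Qm$ is the space of real symmetric $m\times m$ matrices, $m\ge2$, with inner product $\ip{A}{B}=\tr(AB)$ and Frobenius norm $\|\cdot\|$. For $A\in\Qm$, $|A|$ is the determinant, $\rho(A)$ is the largest eigenvalue, and $\ofd(A)$ is $A$ with its diagonal set to zero. The all-ones vector is $\one$, and $K_n=\one\one\tp-I\in\mathbf{Q}_n$. For vectors $u,v$ we write $u\vee v=(uv\tp+vu\tp)/2$. A \emph{pair} is an unordered pair of distinct indices.

\section{Problem Formulation}\label{sec:pb}

\subsection{Splits and Their Cost}

A \emph{split} of $X\succ0$ is a couple $(S,L)\in\Qm^2$ with $X=S-L$ and $L\succeq0$. Given weights $\gamma_{ij}=\gamma_{ji}>0$, its cost is
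\[
\phi(S,L)=\tr(L)+\sum_{i<j}\gamma_{ij}|S_{ij}|.
\]
The cost \eqref{cost0} is the case of \emph{equal weights} $\gamma_{ij}=\gamma$.

\subsection{The Likelihood Constraint}

For $\hS\succeq0$ and $X\succ0$ let
\[
\ell(X)=\ip{\hS}{X}-\log|X|-m .
\]
Given $c\in\mathbb{R}$, we study
\begin{equation}\label{primal}
\begin{aligned}
\min_{S,L\in\Qm}\quad&\phi(S,L)\\
\text{subject to}\quad&L\succeq0,\quad X:=S-L\succ0,\quad \ell(X)\le c .
\end{aligned}
\end{equation}
If $\hS\succ0$ and $c=\log|\hS|+\delta$, the last constraint reads $2\mathcal{D}_{KL}(\hS\|X^{-1})\le\delta$, and for equal weights we recover the problem of \cite{CFZ}. The likelihood form, also noted in \cite{CFZ}, remains meaningful when $\hS$ is singular.

\section{The Choice of the Tolerance}\label{sec:delta}

The infimum of $\ell$ is $\log|\hS|$, with $\log0=-\infty$. If $\hS$ has positive diagonal, the minimum of $\ell$ over diagonal matrices is $\sum_i\log\hS_{ii}$. We call the data $d=(\hS,c)$ \emph{admissible} if $\hS\succeq0$ has positive diagonal and
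\begin{equation}\label{adm}
\log|\hS|<c<\sum_i\log\hS_{ii}.
\end{equation}
Thus \eqref{primal} is strictly feasible and no diagonal $X$ is feasible. For $\hS\succ0$ this is the standing assumption $0<\delta<\delta_{max}$ of \cite{CFZ}. Admissible values of $c$ exist almost surely for any number $N\ge1$ of samples from a nondegenerate Gaussian law. The admissible data form a relatively open subset of $\{\hS\succeq0\}\times\mathbb{R}$, and neighbourhoods are understood in this subset.

We say that the weights are \emph{well-posed} if \eqref{primal} has exactly one solution $(S,L)$ for all admissible data, and this solution is a locally Lipschitz function of the data.

\section{The Dual Problem}\label{sec:dual}

With multipliers $U\succeq0$ and $\lambda\ge0$, the Lagrangian of \eqref{primal} in the variables $S$ and $X\succ0$ is
\[
\ip{I-U}{S}+\sum_{i<j}\gamma_{ij}|S_{ij}|+\ip{U-I}{X}+\lambda(\ell(X)-c).
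\]
Its infimum over $S$ is finite exactly when $U$ belongs to
\[
\cU=\{U\succeq0:\ U_{ii}=1,\ |U_{ij}|\le\gamma_{ij}/2\ \ (i\ne j)\}.
\]
For $U\in\cU$ and $\lambda>0$, the infimum over $X$ is finite exactly when
$\Sigma_{\lambda,U}:=\hS+\lambda^{-1}\ofd(U)$ is positive definite. As in \cite{CFZ}, we obtain the dual problem
\begin{equation}\label{dual}
\max_{(\lambda,U)\in\mathcal C}\ J(\lambda,U):=\lambda\big(\log|\Sigma_{\lambda,U}|-c\big),
\end{equation}
where $\mathcal C=\{(\lambda,U):\lambda>0,\ U\in\cU,\ \Sigma_{\lambda,U}\succ0\}$.

Two identities will be used throughout. For $U\in\cU$ and a split $(S,L)$ of $X$,
\begin{equation}\label{gap1}
\begin{aligned}
g_U(S,L)&:=\phi(S,L)-\ip{\ofd(U)}{X}\\
&=\ip{U}{L}+\sum_{i<j}\big(\gamma_{ij}|S_{ij}|-2U_{ij}S_{ij}\big)\ge0 .
\end{aligned}
\end{equation}
Call a pair \emph{free} for $U$ if $|U_{ij}|<\gamma_{ij}/2$, and \emph{active} otherwise. Then $g_U(S,L)=0$ if and only if
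\begin{equation}\label{comp}
\begin{gathered}
UL=0,\qquad S_{ij}=0\ \text{ on free pairs},\\
U_{ij}S_{ij}\ge0\ \text{ on active pairs}.
\end{gathered}
\end{equation}
In this case we say that the split is \emph{compatible} with $U$. If $X$ has a split compatible with $U$, then by \eqref{gap1} its splits of least cost are exactly those compatible with $U$.

Next, for $\Sigma,X\succ0$ let $B(\Sigma,X)=\tr(\Sigma X)-\log|\Sigma X|-m$. This is nonnegative and vanishes only for $X=\Sigma^{-1}$. Substituting $\ofd(U)=\lambda(\Sigma_{\lambda,U}-\hS)$ in \eqref{gap1} gives, for $(\lambda,U)\in\mathcal C$ and any split of any $X\succ0$,
\begin{multline}\label{gap2}
\phi(S,L)-J(\lambda,U)=g_U(S,L)\\
+\lambda\big(c-\ell(X)\big)+\lambda B(\Sigma_{\lambda,U},X).
\end{multline}

\section{Existence and Uniqueness}\label{sec:eu}

\subsection{Existence}

The use of Hadamard's inequality in the next proof is familiar from the graphical lasso \cite{RWRY}.

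\begin{lemm}\label{lem:exist}
For admissible data, \eqref{primal} and \eqref{dual} have solutions and the same optimal value $p>0$. Any primal solution and any dual solution satisfy \eqref{comp} and
\begin{equation}\label{kkt}
\ell(X)=c,\quad X^{-1}=\Sigma_{\lambda,U},\quad p=\lambda\big(m-\ip{\hS}{X}\big).
\end{equation}
Moreover, on a neighbourhood of any admissible $d_0$, the optimal $S,L,X,X^{-1}$ and the numbers $p,p^{-1},\lambda,\lambda^{-1}$ are uniformly bounded.
\end{lemm}

\begin{proof}
By \eqref{adm} there are $\bar X\succ0$, $\eta>0$ and a compact neighbourhood $\mathcal N$ of $d_0$ on which $\ell(\bar X)\le c-\eta$. Put $\bar\phi=\phi(\bar X,0)$. Let $\mathcal K$ be the set of triples $(d,S,L)$ such that $d\in\mathcal N$, $(S,L)$ is feasible for $d$, and $\phi(S,L)\le\bar\phi$.

On $\mathcal K$ the matrices $L$ and $\ofd(S)$ are bounded, hence so is $\ofd(X)$. Hadamard's inequality gives
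\[
c\ge\sum_i\big(\hS_{ii}X_{ii}-\log X_{ii}\big)+\ip{\hS}{\ofd(X)}-m,
\]
so the diagonal of $X$ is bounded. Since $\log|X|\ge-m-c$, also $X^{-1}$ is bounded. Therefore $\mathcal K$ is compact and \eqref{primal} has a solution for every $d\in\mathcal N$. A split of zero cost has $X$ diagonal and is infeasible. So $p_0\le p\le\bar\phi$ on $\mathcal N$ for some $p_0>0$.

The point $(\bar X+I,I)$ satisfies Slater's condition. Hence there is no duality gap and optimal multipliers exist \cite[Sec.~5.9]{BV}. They have $\lambda>0$, because for $\lambda=0$ the Lagrangian vanishes at $S=X=I$, while $p>0$. They therefore solve \eqref{dual}.

At a primal and a dual solution, the three nonnegative terms in \eqref{gap2} vanish. This gives \eqref{comp} and the first two relations in \eqref{kkt}. The third follows from $p=\ip{\ofd(U)}{X}$, and it implies $\lambda\ge p_0/m$. Finally, \eqref{gap2} at $(\bar X,0)$ gives $\lambda\le\bar\phi/\eta$.
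\end{proof}

\subsection{Uniqueness of the Dual Solution}

\begin{teor}\label{th:dual}
For all positive weights and all admissible data, the dual problem \eqref{dual} has a unique solution $(\lambda,U)$, and all solutions of \eqref{primal} have the same $X$. The map $d\mapsto(\lambda,U,X)$ is locally Lipschitz.
\end{teor}

\begin{proof}
Fixing one dual solution in \eqref{kkt} shows that $X$ is unique. The last relation in \eqref{kkt} then determines $\lambda$, and $\ofd(U)=\lambda(X^{-1}-\hS)$ determines $U$.

Take $d_1,d_2$ in the neighbourhood of Lemma~\ref{lem:exist} and index all quantities accordingly. Put $\varepsilon=\|\hS_1-\hS_2\|+|c_1-c_2|$ and $r=\|X_1-X_2\|$. Below, $C$ denotes positive constants depending only on the neighbourhood and the weights.

The function $f(X)=\max_{U\in\cU}\ip{\ofd(U)}{X}$ is Lipschitz, and $p_k=f(X_k)$ by \eqref{gap1}. Thus $\lambda_k=f(X_k)/(m-\ip{\hS_k}{X_k})$. The denominator equals $p_k/\lambda_k$ and is bounded away from zero, so
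\begin{equation}\label{lamlip}
|\lambda_1-\lambda_2|\le C(\varepsilon+r).
\end{equation}
Let $e(X)=\ip{\hS_1-\hS_2}{X}-c_1+c_2$. Apply \eqref{gap2} with the data and multipliers of index $1$ to an optimal split of $X_2$, and then exchange the indices. Since $\ell_k(X_k)=c_k$, we get
\begin{align*}
\lambda_1B(X_1^{-1},X_2)&\le p_2-p_1+\lambda_1e(X_2),\\
\lambda_2B(X_2^{-1},X_1)&\le p_1-p_2-\lambda_2e(X_1).
\end{align*}
Here $B(X_1^{-1},X_2)$ is the Bregman divergence of $-\log|\cdot|$, which is strongly convex on bounded convex sets of positive definite matrices. Adding the two inequalities and using \eqref{lamlip},
\begin{align*}
r^2/C&\le(\lambda_1-\lambda_2)e(X_2)+\lambda_2\ip{\hS_1-\hS_2}{X_2-X_1}\\
&\le C\varepsilon(\varepsilon+r).
\end{align*}
Hence $r\le C\varepsilon$. The bounds for $\lambda$ and $U$ follow from \eqref{lamlip} and $\ofd(U)=\lambda(X^{-1}-\hS)$.
\end{proof}

\subsection{Uniqueness of the Model}

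The solutions of \eqref{primal} are thus the splits of least cost of one matrix $X$. For $U\in\cU$ let
\[
\mathcal Z(U)=\{\Delta\in\Qm:\ U\Delta=0\},
\]
and let $R_U$ be the linear map sending $\Delta\in\mathcal Z(U)$ to the vector of its entries on the free pairs of $U$. A \emph{stress} of $U$ is a nonzero element of $\ker R_U$. Note that $\mathcal Z(U)$ is spanned by the matrices $vv\tp$ with $v\in\ker U$. Also, a stress is never diagonal, since for diagonal $\Delta$ we have $(U\Delta)_{ii}=\Delta_{ii}$.

We first show that compatible splits are realized by actual data.

\begin{lemm}\label{lem:real}
Let $X\succ0$ have a split of positive cost compatible with some $U\in\cU$. For every $\delta>0$ there is $\hS\succ0$ such that $(\hS,\log|\hS|+\delta)$ is admissible and has $X$ as its optimal concentration matrix.
\end{lemm}

\begin{proof}
By \eqref{gap1}, $V=\ofd(U)$ is nonzero. Being traceless, it has a positive eigenvalue. So $\hS_t=X^{-1}-tV$, $t\ge0$, is positive definite on a bounded interval $[0,t_*)$, and $B(\hS_t,X)$ varies continuously from $0$ to $+\infty$ on it. Choose $t>0$ with $B(\hS_t,X)=\delta$, and take $\hS=\hS_t$, $\lambda=1/t$. Then $\ell(X)=c$ and all terms in \eqref{gap2} vanish, so the given split is optimal. Its cost is positive, so no diagonal matrix is feasible and \eqref{adm} holds.
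\end{proof}

Let $\mathcal P(U)$ be the set of splits $(S,L)$ of positive definite matrices which are compatible with $U$ and satisfy
\[
\rank L=\dim\ker U,\qquad U_{ij}S_{ij}>0\ \text{ on active pairs}.
\]
This set is nonempty: let $L$ be the orthogonal projector onto $\ker U$, let $S_{ij}=U_{ij}$ on active pairs and $S_{ij}=0$ on free pairs, and make the diagonal of $S$ large. It is open in the vector space
\[
\mathcal V(U)=\{S\in\Qm:S_{ij}=0\text{ on free pairs}\}\times\mathcal Z(U).
\]
If $\Delta$ is a stress and $(S,L)\in\mathcal P(U)$, then
\begin{equation}\label{segment}
(S+s\Delta,L+s\Delta)\in\mathcal P(U)\quad\text{for small }|s| .
\end{equation}
These are splits of least cost of the same matrix. Their cost is positive because $L\neq0$.

\begin{propo}\label{prop:crit}
The following are equivalent:
\begin{itemize}
\item[(a)] the weights are well-posed;
\item[(b)] problem \eqref{primal} has a unique solution for all admissible data with $\hS\succ0$;
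\item[(c)] no $U\in\cU$ has a stress.
\end{itemize}
\end{propo}

\begin{proof}
Clearly (a) implies (b). By \eqref{segment} and Lemma~\ref{lem:real}, (b) implies (c).

Assume (c). Two solutions for the same data have the same $X$ and are compatible with the same $U$. So $L_1-L_2=S_1-S_2$ lies in $\ker R_U=\{0\}$.

Now fix $d_0$, with dual solution $U_0$ and set of free pairs $F$. By (c) there is $C$ such that, for $U=U_0$ and all $\Delta\in\Qm$,
\begin{equation}\label{inj}
\|\Delta\|\le C\Big(\|U\Delta\|+\sum_{\{i,j\}\in F}|\Delta_{ij}|\Big).
\end{equation}
After doubling $C$, this holds for all $U$ near $U_0$. If $d_1,d_2$ are near $d_0$, then $U_1,U_2$ are near $U_0$, and the pairs in $F$ are free for both. For $\Delta=L_1-L_2$, conditions \eqref{comp} give $U_1\Delta=(U_2-U_1)L_2$ and $\Delta_{ij}=(X_2-X_1)_{ij}$ on $F$. Apply \eqref{inj} with $U=U_1$. Since $L_2$ is bounded, Theorem~\ref{th:dual} yields the Lipschitz bound for $L$, and hence for $S=X+L$.
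\end{proof}

A stress gives non-uniqueness for some data. Under one further condition the failure survives perturbations. We call $U\in\cU$ a \emph{persistent obstruction} if $R_U$ is surjective and not injective.

\begin{lemm}\label{lem:open}
Let $U$ be a persistent obstruction, $\mathcal P$ a nonempty open subset of $\mathcal P(U)$, and $\delta>0$. There is a nonempty open set of $\hS\succ0$ for which $(\hS,\log|\hS|+\delta)$ is admissible and \eqref{primal} has infinitely many solutions, one of them in $\mathcal P$.
\end{lemm}

\begin{proof}
Since $R_U$ is surjective, the linear map $(S,L)\mapsto S-L$ sends $\mathcal V(U)$ onto $\Qm$. The image $\mathcal O$ of $\mathcal P$ is therefore open. The set of $\hS\succ0$ for which the data are admissible and the optimal $X$ lies in $\mathcal O$ is open by Theorem~\ref{th:dual}, and nonempty by Lemma~\ref{lem:real}. For such $\hS$, \eqref{segment} provides a segment of solutions.
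\end{proof}

\section{The Choice of the Weights}\label{sec:weights}

\subsection{Generic Weights}

\begin{teor}\label{th:generic}
For every $m\ge2$ there is a nonzero polynomial $P_m$ with integer coefficients, in the variables $(\gamma_{ij})_{i<j}$, such that all positive weights with $P_m\ne0$ are well-posed. For these weights the whole solution $(S,L,\lambda,U)$ is unique and locally Lipschitz at all admissible data.
\end{teor}

\begin{proof}
Suppose first that the $\gamma_{ij}$, $i<j$, are algebraically independent over $\mathbb Q$, and that some $U\in\cU$ has a stress $\Delta$. Choose $h<k$ with $\Delta_{hk}\ne0$. This pair is active.

Complete the weights to a transcendence basis of $\mathbb R$ over $\mathbb Q$. In characteristic zero, any assignment of values on such a basis extends to a derivation \cite[Ch.~VIII, \S5]{Lang}. So there is a $\mathbb Q$-linear map $\partial:\mathbb R\to\mathbb R$ obeying the Leibniz rule, with $\partial\gamma_{hk}=1$ and $\partial\gamma_{ij}=0$ on all other pairs. Apply it entrywise. For $v\in\ker U$,
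\[
v\tp(\partial U)v=v\tp\partial(Uv)-v\tp U\,\partial v=0 .
\]
Hence $\ip{\partial U}{\Delta}=0$. On the other hand, $\partial U$ has zero diagonal, $\Delta$ vanishes on free pairs, and $U_{ij}=\pm\gamma_{ij}/2$ on active pairs. So $\ip{\partial U}{\Delta}=\pm\Delta_{hk}\ne0$, a contradiction.

Let $\mathcal B$ be the set of positive weights for which some $U\in\cU$ has a stress. By quantifier elimination \cite[Ch.~5]{BCR}, $\mathcal B$ is described by sign conditions on finitely many nonzero integer polynomials. Let $P_m$ be their product. If $P_m\neq0$ at a point of $\mathcal B$, then all these signs are constant nearby, so $\mathcal B$ contains an open set. Every nonempty open set contains a point with algebraically independent coordinates, which we have excluded. Thus $P_m$ vanishes on $\mathcal B$. Proposition~\ref{prop:crit} and Theorem~\ref{th:dual} complete the proof.
\end{proof}

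\begin{rem}
Weights drawn once from any density are almost surely well-posed. An explicit choice is $\gamma_{ij}=\gamma+\varepsilon\exp(-\sqrt{p_{ij}})$, where $\gamma,\varepsilon$ are arbitrary positive rationals and the $p_{ij}$, $i<j$, are distinct primes. These weights are algebraically independent by the Lindemann--Weierstrass theorem.
\end{rem}

\subsection{Equal Weights}

From now on $\gamma_{ij}=\gamma$ and $\theta=1+2/\gamma$. The elements of $\cU$ are the matrices
\begin{equation}\label{UQ}
U=\tfrac{\gamma}{2}(\theta I-Q),\quad Q_{ii}=1,\quad|Q_{ij}|\le1,\quad\rho(Q)\le\theta,
\end{equation}
and a pair is active exactly when $Q_{ij}=\pm1$.

The next lemma is the bound of Bukh and Cox \cite{BC} for $m$ lines in $\mathbb R^{m-2}$. We include a short proof, in the spirit of \cite{BC,DL}.

\begin{lemm}\label{lem:BC}
If some $U\in\cU$ has $\dim\ker U\ge2$, then $\theta\le2m/3$.
\end{lemm}

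\begin{proof}
Take orthonormal $u,v\in\ker U$ and write $u_j+\mathrm{i}v_j=r_je^{\mathrm{i}\varphi_j}$ with $r_j\ge0$. Then $\sum r_j^2=2$, $\sum r_j^2e^{2\mathrm{i}\varphi_j}=0$, and
\[
2\theta=\ip{Q}{uu\tp+vv\tp}\le\sum_{j,k}r_jr_k|\cos(\varphi_j-\varphi_k)| .
\]
For all $\varphi$ we have
\[
|\cos\varphi|\le\tfrac23+\tfrac7{18}\cos2\varphi-\tfrac1{18}\cos4\varphi,
\]
because the difference equals $\frac49(t-\frac12)^2(1-t)(t+2)$ with $t=|\cos\varphi|$. Put $a_n=|\sum_jr_je^{\mathrm{i}n\varphi_j}|^2$. It follows that $2\theta\le\frac23a_0+\frac7{18}a_2-\frac1{18}a_4\le\frac23(a_0+a_2)$. The vectors $(r_j)_j$ and $(r_je^{2\mathrm{i}\varphi_j})_j$ are orthogonal in $\mathbb C^m$ and have squared norm $2$. Bessel's inequality for $\one$ gives $a_0+a_2\le2m$.
\end{proof}

We now construct persistent obstructions. Call a symmetric matrix $H$ with zero diagonal and entries in $[0,1]$ a \emph{weighted graph}, and call a pair \emph{fractional} if $0<H_{ij}<1$. For a weighted graph of order $m$ set
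\begin{equation}\label{UH}
M=(\theta-2)I+\one\one\tp-2H,\qquad U=\tfrac\gamma2M .
\end{equation}
Then $U\in\cU$ if and only if $M\succeq0$, and the free pairs of $U$ are the fractional pairs of $H$. To make $R_U$ surjective we keep these pairs few, by raising weights from $0$ to $1$ one at a time.

\begin{lemm}\label{lem:blocks}
Let $\theta>2$, $b=\lceil\theta/2\rceil$ and $k=\lfloor m/b\rfloor$. A persistent obstruction exists if $k\ge4$, and also if $k=3$ and $\theta=2b$.
\end{lemm}

\begin{proof}
We have $b\ge2$ and $b-2<\theta/2-1\le b-1$. Start from $K_{b-1}\oplus0$, of order $b$, and raise the weights at the last vertex one at a time until $K_b$ is reached. The largest eigenvalue moves continuously from $b-2$ to $b-1$. We thus find a connected weighted graph $G$ with at most one fractional pair and $\rho(G)=\theta/2-1$. If $\theta=2b$, take $G=K_b$.

Let $H$ consist of $k$ diagonal copies of $G$ and a zero block of order $m-kb$. Both $(\theta-2)I-2H$ and $\one\one\tp$ are positive semidefinite, so $U\in\cU$. Let $z_p\in\mathbb R^m$ be the Perron vector of the $p$-th copy, positive on that copy, zero elsewhere, and normalized by $\one\tp z_p=1$. Then
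\begin{equation}\label{kerblocks}
\ker U=\Big\{\sum_{p=1}^k\xi_pz_p:\ \sum_{p=1}^k\xi_p=0\Big\}.
\end{equation}
For distinct $p,q,r$, the matrix $(z_p-z_q)\vee(z_p-z_r)$ lies in $\mathcal Z(U)$. It is positive on the $p$-th diagonal block and zero on the other diagonal blocks. All free pairs lie within the copies, at most one in each, so $R_U$ is surjective.

If $k\ge4$, then $(z_1-z_2)\vee(z_3-z_4)$ vanishes on all diagonal blocks and is a stress. If $\theta=2b$, there are no free pairs and $(z_1-z_2)\vee(z_1-z_2)$ is a stress.
\end{proof}

This covers $\theta$ up to about $m/2$. To reach $2m/3$ we use only three blocks, and obtain the stress from a symmetry exchanging two of them.

\begin{lemm}\label{lem:twin}
Let $b\ge2$, $2b-2<\theta<2b$ and $a=m-2b$. If
\begin{equation}\label{twincond}
\theta\le a+b\qquad\text{and}\qquad4a\le(\theta-2)^2,
\end{equation}
then a persistent obstruction exists.
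\end{lemm}

\begin{proof}
Note that $a\ge\theta-b>0$. In \eqref{UH} take
\[
H=\begin{bmatrix}G&0&0\\0&K_b&T\\0&T&K_b\end{bmatrix},\qquad T=\diag(\tau_1,\dots,\tau_b),
\]
where the weighted graph $G$ of order $a$ and the numbers $\tau_p\in[0,1]$ are to be chosen. The matrix $M$ commutes with the exchange of the last two blocks. So $M\succeq0$ if its quadratic form is nonnegative on the vectors $(0,w,-w)$ and on the vectors $(x,y,y)$.

\emph{Choice of $T$.} On $(0,w,-w)$ the form equals
\begin{equation}\label{odd}
2\sum_p(\theta+2\tau_p)w_p^2-4(\one\tp w)^2 .
\end{equation}
The sum $\sum_p2/(\theta+2\tau_p)$ exceeds $1$ for $T=0$ and is below $1$ for $T=I$. Raising the $\tau_p$ one at a time, we obtain
\begin{equation}\label{tau}
\sum_p\frac2{\theta+2\tau_p}=1
\end{equation}
with at most one $\tau_p$ in $(0,1)$. By the Cauchy--Schwarz inequality, \eqref{odd} is then nonnegative. It vanishes for $w_p=1/(\theta+2\tau_p)$, and we fix this $w$.

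\emph{Choice of $G$.} Put $\kappa=\sum_p2/(\theta-2\tau_p)$ and
\[
A=2G+(\kappa-1)\one\one\tp .
\]
Expanding and completing squares, the form on $(x,y,y)$ equals
\begin{multline}\label{even}
x\tp\big((\theta-2)I-A\big)x\\
+2\sum_p(\theta-2\tau_p)\Big(y_p+\frac{\one\tp x}{\theta-2\tau_p}\Big)^2 .
\end{multline}
Let $\bar\tau$ be the mean of the $\tau_p$. By \eqref{tau} and the convexity of $t\mapsto1/t$ we have $\theta+2\bar\tau\ge2b$. Using convexity again,
\[
1<\frac b{\theta-b}\le\frac{2b}{\theta-2\bar\tau}\le\kappa\le\frac{2b}{\theta-2}<1+\frac4{\theta-2}.
\]
These bounds and \eqref{twincond} give
\begin{align*}
\rho(A)&=a(\kappa-1)<\theta-2&&\text{for }G=0,\\
\rho(A)&=a(\kappa+1)-2\ge\frac{a\theta}{\theta-b}-2\ge\theta-2&&\text{for }G=K_a .
\end{align*}
Raising the weights of $G$ one at a time, we obtain $\rho(A)=\theta-2$ with at most one fractional pair in $G$. Then \eqref{even} is nonnegative, so $U\in\cU$. All entries of $A$ are positive, so $A$ has a positive Perron vector $x$. The form \eqref{even} vanishes for this $x$ and $y_p=-\one\tp x/(\theta-2\tau_p)$.

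\emph{The map $R_U$.} The independent vectors $\alpha=(x,y,y)$ and $\beta=(0,w,-w)$ lie in $\ker U$. There are at most two free pairs: a pair $\{i,j\}$ in the first block, and a pair joining the $p$-th vertices of the last two blocks. On these two pairs, the entries of three elements of $\mathcal Z(U)$ are
\[
\alpha\alpha\tp:\ (x_ix_j,\,y_p^2),\quad\ \beta\beta\tp:\ (0,\,-w_p^2),\quad\ \alpha\vee\beta:\ (0,0).
\]
Since $x_ix_j>0$ and $w_p>0$, the map $R_U$ is surjective, also when one or both pairs are absent. The matrix $\alpha\vee\beta$ is a stress.
\end{proof}

Let $\mathcal E_m$ be the finite set of the numbers $\rho(Q)$, where $Q$ ranges over the symmetric matrices with entries $\pm1$, unit diagonal, and order between $2$ and $m$. Note that $\mathcal E_m\subset[2,m]$. The preceding lemmas combine into the following classification.

\begin{teor}\label{th:main}
Consider equal weights $\gamma>0$ and let $\theta=1+2/\gamma$.
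\begin{itemize}
\item[(i)] If $\theta<2$, or if $\theta>2m/3$ and $\theta\notin\mathcal E_m$, the weights are well-posed.
\item[(ii)] If $\theta\in\mathcal E_m$, then for every $\delta>0$ there is $\hS\succ0$ for which the data $(\hS,\log|\hS|+\delta)$ are admissible and \eqref{primal} has infinitely many solutions.
\item[(iii)] If $m\ge16$ and $2\le\theta\le\lfloor2m/3\rfloor$, then for every $\delta>0$ there is a nonempty open set of such $\hS$.
\end{itemize}
\end{teor}

\begin{proof}
(i) By Proposition~\ref{prop:crit} it suffices to exclude stresses. If $\theta<2$, then $\gamma/2>1$ and all pairs are free. A stress would then be diagonal, which is impossible.

Let $\theta>2m/3$ and suppose that $U$, written as in \eqref{UQ}, has a stress. By Lemma~\ref{lem:BC} the kernel of $U$ is a line, so the stress is a multiple of $vv\tp$ with $Uv=0$. The support of $v$ has at least two elements, and all pairs in it are active. The principal submatrix $Q'$ of $Q$ on this support thus has entries $\pm1$. It has $\theta$ as an eigenvalue, and $\rho(Q')\le\rho(Q)\le\theta$. Hence $\theta\in\mathcal E_m$.

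(ii) Let $Q'$ be a matrix as in the definition of $\mathcal E_m$ with $\rho(Q')=\theta$, and let $v$ be a corresponding eigenvector, padded with zeros. Then $U=\frac\gamma2(\theta I-Q')\oplus I$ lies in $\cU$ and has the stress $vv\tp$. Apply \eqref{segment} and Lemma~\ref{lem:real}.

(iii) By Lemma~\ref{lem:open} it suffices to find a persistent obstruction. For $\theta=2$ take $U=\one\one\tp$, which is singular and has no free pairs.

Let $\theta>2$, $b=\lceil\theta/2\rceil$ and $q=\lfloor m/4\rfloor\ge4$. If $\theta\le2q$, then $4b\le m$ and Lemma~\ref{lem:blocks} applies. If $\theta=2b$, then $3b\le m$ and the same lemma applies.

In the remaining case, $2q<\theta<2b$ and $b\ge q+1$. We check \eqref{twincond} with $a=m-2b$. Writing $n=\lfloor2m/3\rfloor$,
\[
\theta+b\le n+\lceil n/2\rceil=\lceil3n/2\rceil\le m,
\]
which is the first condition. The second follows from
\[
4a\le4(2q+1)\le4(q-1)^2<(\theta-2)^2 .
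\]
So Lemma~\ref{lem:twin} applies.
\end{proof}

\begin{corr}\label{cor:exact}
Let $m\ge18$ be divisible by $3$. Problem \eqref{primal} has a unique solution for all admissible data if and only if
\[
\gamma>2,\qquad\text{or}\qquad\gamma<\frac6{2m-3}\ \text{ and }\ 1+\frac2\gamma\notin\mathcal E_m .
\]
For rational $\gamma$, the last condition means $2/\gamma\notin\{1,\dots,m-1\}$.
\end{corr}

\begin{proof}
The cases of Theorem~\ref{th:main} are now exhaustive. The elements of $\mathcal E_m$ are algebraic integers in $[2,m]$, so the rational ones are integers. The all-ones matrices realize each of $2,\dots,m$.
\end{proof}

For $\theta<2$ the optimal $S$ is always diagonal, and for $\theta>2m/3$ the optimal $L$ has rank at most one, by \eqref{comp} and Lemma~\ref{lem:BC}. In the setting of Corollary~\ref{cor:exact}, equal weights therefore guarantee uniqueness only when the method can never return an edge together with two latent variables. In the intermediate range the ambiguity can be large.

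\begin{corr}\label{cor:rank}
Let $\theta>2$, $k=\lfloor m/\lceil\theta/2\rceil\rfloor\ge4$ and $\delta>0$. On a nonempty open set of $\hS\succ0$, problem \eqref{primal} with $c=\log|\hS|+\delta$ has two solutions with the same graph, one with $\rank L=k-1$ and one with $\rank L\le2$. In particular, $k=\lfloor m/2\rfloor$ for $m\ge8$ and $2/3\le\gamma<2$.
\end{corr}

\begin{proof}
Take $U$ from Lemma~\ref{lem:blocks} and let $Z=[z_1\ \cdots\ z_k]$. By \eqref{kerblocks}, every $(S,L)\in\mathcal P(U)$ has $L=ZWZ\tp$ for a unique $W\succeq0$ of rank $k-1$ with $W\one=0$. Apply Lemma~\ref{lem:open} to the nonempty open subset on which $|S_{ij}|>2\max_pW_{pp}$ for all active pairs.

The matrix $W$ is the Gram matrix of $k$ vectors with zero sum, so none of their lengths exceeds the sum of the others. Hence there are $k$ planar vectors with the same lengths and zero sum. Let $W'$ be their Gram matrix. Then $\Delta=Z(W'-W)Z\tp$ lies in $\mathcal Z(U)$ and vanishes on the diagonal blocks. Its entries have modulus at most $2\max_pW_{pp}$. So $(S+\Delta,ZW'Z\tp)$ is a split of the same matrix, compatible with $U$ and with the same graph. Its low-rank part has rank at most $2$.
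\end{proof}

\begin{rem}
For $N\ge m$ Gaussian samples, $\hS$ has a positive density on the positive definite cone. In case (iii) of Theorem~\ref{th:main}, non-uniqueness therefore has positive probability \emph{whatever the true covariance}. If the true concentration matrix lies in the open set $\mathcal O$ from the proof of Lemma~\ref{lem:open} and $\delta_N\to0$, this probability tends to one. Indeed, the whole feasible set of matrices $X$ then shrinks to the true one.
\end{rem}

\begin{rem}
The classification also describes uniqueness for the estimator of \cite{CPW}, which for $\hS\succ0$ minimizes $\ell(X)+\nu(\omega\sum_{i,j}|S_{ij}|+\tr L)$ with $\nu,\omega>0$. Since $S\succ0$, the penalty equals $\nu\omega\tr X+\nu(1+\omega)\phi(S,L)$ with $\gamma=2\omega/(1+\omega)$, that is, $\theta=2+1/\omega$. The optimal $X$ is unique by strict convexity, and the solutions are its splits of least cost. Conversely, let $X$ have a split compatible with $U$. By \eqref{gap1}, $X$ is optimal for
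\[
\hS=X^{-1}-\nu\omega I-\nu(1+\omega)\ofd(U),
\]
which is positive definite once $X$ is scaled down. For fixed $U$, this formula maps open sets of $X$ to open sets of $\hS$. So the solution is unique in case (i), is not unique for some $\hS$ in case (ii), and is not unique on an open set in case (iii).
\end{rem}

\section{Conclusion}

The dual of the robust sparse plus low-rank problem has a unique, locally Lipschitz solution at every sample size. The identified model inherits these properties for all data when the weights are generic. With equal weights it does so only outside a wide range of $\gamma$, which we have determined exactly for $m\ge18$ divisible by $3$. For the other $m\ge16$, Theorem~\ref{th:main} leaves undecided the values $\theta\notin\mathcal E_m$ in $(\lfloor2m/3\rfloor,2m/3]$, an interval of length at most $2/3$. We have not treated this interval, the full classification for $m<16$, or dynamic models.

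\begin{thebibliography}{99}

\bibitem{CFZ} V. Ciccone, A. Ferrante, and M. Zorzi, ``Robust identification of `sparse plus low-rank' graphical models: An optimization approach,'' arXiv:1901.10613, 2019.

\bibitem{CPW} V. Chandrasekaran, P. A. Parrilo, and A. S. Willsky, ``Latent variable graphical model selection via convex optimization,'' \emph{Ann. Statist.}, vol. 40, 2012.

\bibitem{ZS} M. Zorzi and R. Sepulchre, ``AR identification of latent-variable graphical models,'' \emph{IEEE Trans. Automat. Control}, vol. 61, 2016.

\bibitem{CSPW} V. Chandrasekaran, S. Sanghavi, P. A. Parrilo, and A. S. Willsky, ``Rank-sparsity incoherence for matrix decomposition,'' \emph{SIAM J. Optim.}, vol. 21, 2011.

\bibitem{PS} C. Peng and X. Shen, ``Robust latent variable graphical models: Exact recovery and fundamental limits,'' arXiv:2610.27010, 2026.

\bibitem{CFZfactor} V. Ciccone, A. Ferrante, and M. Zorzi, ``Factor models with real data: A robust estimation of the number of factors,'' \emph{IEEE Trans. Automat. Control}, vol. 64, 2019.

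\bibitem{CFZdyn} V. Ciccone, A. Ferrante, and M. Zorzi, ``Learning latent variable dynamic graphical models by confidence sets selection,'' \emph{IEEE Trans. Automat. Control}, vol. 65, 2020.

\bibitem{DS} G. Della Riccia and A. Shapiro, ``Minimum rank and minimum trace of covariance matrices,'' \emph{Psychometrika}, vol. 47, 1982.

\bibitem{Tib} R. J. Tibshirani, ``The lasso problem and uniqueness,'' \emph{Electron. J. Stat.}, vol. 7, 2013.

\bibitem{ST} U. Schneider and P. Tardivel, ``The geometry of uniqueness, sparsity and clustering in penalized estimation,'' \emph{J. Mach. Learn. Res.}, vol. 23, 2022.

\bibitem{AHO} F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton, ``Complementarity and nondegeneracy in semidefinite programming,'' \emph{Math. Program.}, vol. 77, 1997.

\bibitem{Sun} D. Sun, ``The strong second-order sufficient condition and constraint nondegeneracy in nonlinear semidefinite programming and their implications,'' \emph{Math. Oper. Res.}, vol. 31, 2006.

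\bibitem{CGT} R. Connelly, S. J. Gortler, and L. Theran, ``Rigidity for sticky disks,'' arXiv:1809.02006, 2018.

\bibitem{BC} B. Bukh and C. Cox, ``Nearly orthogonal vectors and small antipodal spherical codes,'' \emph{Israel J. Math.}, vol. 238, 2020.

\bibitem{RWRY} P. Ravikumar, M. J. Wainwright, G. Raskutti, and B. Yu, ``High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence,'' \emph{Electron. J. Stat.}, vol. 5, 2011.

\bibitem{BV} S. Boyd and L. Vandenberghe, \emph{Convex Optimization}. Cambridge University Press, 2004.

\bibitem{Lang} S. Lang, \emph{Algebra}, rev. 3rd ed. Springer, 2002.

\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{DL} B. Deregowska and B. Lewandowska, ``A simple proof of the Gr\"unbaum conjecture,'' arXiv:2206.09454, 2022.

\end{thebibliography}

\end{document}
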